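# A Hierarchy Theorem for Asynchronous Coagent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Asynchronous coagent networks* are stochastic neural networks whose units execute at different rates and follow their own local policy gradients. It has been suggested that many execution rates could provide many levels of temporal abstraction. We determine what each level is worth. Consider a linear policy with $d$ parameters, whose observations move like an uncontrolled diffusion over one unit of time divided into $H$ steps. At a fixed amount of exploration, the smallest worst-case gradient variance of an acyclic network with $k$ timed levels is

$$\min\{H^{1/k},\,d^{1/(k+1)}\},$$

up to factors polynomial in $k$. Standard exploration in action space or parameter space gives $H$ or $d$. The upper bound is attained by a chain of Gaussian coagents with independent clocks. With $d^2$ in place of $d$, it extends to nonlinear policies and closed-loop control. The lower bound allows arbitrary coagent policies, messages and wiring, and any schedule that does not depend on the sampled outputs. We obtain the corresponding formula for a general modulus of continuity of the observations, and we give tasks on which one more level reduces the number of training episodes by a polynomial factor.

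## 1 Introduction

*Temporal abstraction*, the ability to act and learn on several time scales, is widely expected to make *reinforcement learning* (RL) easier. Theoretical support for this expectation usually assumes that the task comes with useful subgoals or options. In this paper we ask whether time scales help by themselves, when the task and the policy class are held fixed.

*Asynchronous coagent networks* (Kostas et al., 2020) are a natural setting for this question. Each unit, or *coagent*, occasionally *executes*: it reads its inputs, samples an output, and holds that output until its next execution. In a *coagent policy gradient algorithm* (CPGA), each coagent learns only from the steps on which it executes. Kostas et al. proved that the resulting update is an unbiased gradient estimate for any execution rates. They proposed, as future work, that varying the rates could yield many levels of implicit temporal abstraction.

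Unbiasedness cannot distinguish good rates from bad ones. Variance can, and variance is the main known weakness of CPGAs (Kostas et al., 2023). A coagent that executes on every step reacts promptly, but its variance grows linearly with the number of steps. A coagent that executes rarely has low variance, but its actions are stale.

We show that a hierarchy can react promptly and still have low variance. Each coagent corrects the output of a slower one for the change in the observation since that output was drawn. The frequent corrections are small, so they add little variance.

Our main result is that no other design makes substantially better use of $k$ levels. An acyclic network remembers a sample only while some coagent holds it. With too few levels, there is always a range of time scales on which the network repeatedly forgets a sample and must draw it again.

The contributions of this paper are: **1)** a $k$-level network, with explicit execution rates, whose variance improves polynomially on standard action-space and parameter-space exploration, **2)** a lower bound for all acyclic $k$-level networks that matches it up to factors polynomial in $k$, **3)** the number of levels needed for polylogarithmic variance, and **4)** a separation between $k$ and $k+1$ levels in the number of training episodes, for every $k$.

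## 2 Related Work

Coagent networks were introduced by Thomas & Barto (2011) and Thomas (2011), building on REINFORCE (Williams, 1992). Kostas et al. (2020) proved the asynchronous gradient theorem, and Zini et al. (2020) and Kostas et al. (2023) treated shared parameters. These theorems describe the mean of the update.

Munos (2006) showed that the variance of likelihood-ratio gradients can diverge as the time step shrinks. Park et al. (2021) proved a lower bound linear in the number of steps for independent Gaussian actions, and proposed state-dependent action repetition. Perturbing the parameters once per episode replaces the horizon by the dimension (Sehnke et al., 2010). This trade-off is analyzed by Zhao et al. (2011), Vemula et al. (2019), and Montenegro et al. (2024).

Intermediate schemes include autocorrelated noise (Wawrzyński, 2015; van Hoof et al., 2017; Korenkevych et al., 2019) and pink noise (Eberhard et al., 2023). The closest architecture is that of Heess et al. (2016), in which a slow controller holds its noise while a fast controller acts. To our knowledge, none of these works determines the best variance attainable with a given number of levels.

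Regret bounds for hierarchical RL typically take the options or the decomposition as given (Fruit & Lazaric, 2017; Wen et al., 2020). Jawaid (2026) bounds the bootstrapping error of a two-level method by the square root of the horizon. Our result concerns a different quantity, holds for every number of levels, and includes a lower bound over architectures.

Several of our tools come from other fields. Summing independent corrections across scales is the idea behind multilevel Monte Carlo (Giles, 2008) and the tree mechanism for private counting (Dwork et al., 2010; Chan et al., 2011). Henzinger et al. (2023) give sharp bounds for the latter problem when the noise structure is unrestricted. Summing random values held for different durations is Voss's construction of $1/f$ noise (Gardner, 1978). Our lower bound uses the van Trees inequality (Gill & Levit, 1995), and its division into scales is in the spirit of the chronogram method (Fredman & Saks, 1989).

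## 3 Background

An *episode* has $H$ atomic time steps, $t=0,\dots,H-1$. At step $t$ the environment emits an observation $X_t$, receives an action $A_t\in\mathbb R$, and pays a reward $R_t$. It may have hidden state. We absorb discounting into the rewards and assume $\sum_t|R_t|\le1$, except in Section 7. An environment is *exogenous* if the actions do not affect the observations.

We wish to tune a *feedback law* $f(x,\theta)$ that is continuously differentiable in $\theta\in\mathbb R^d$. Gradients are always taken with respect to $\theta$. The law is *linear* if $f(x,\theta)=\theta^\top x$.

To describe how quickly observations change, fix $n\in[1,H]$ and let $T:=H/n$. Fix a continuous nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(u)/u^2$ is nonincreasing and $\omega(u)=1$ for $u\ge n$. Set $\omega(0):=0$. An environment is *$\omega$-regular* if, for all $s,t,\theta$ and every non-anticipating way of choosing actions,

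$$\mathbf E\|\nabla f(X_t,\theta)\|^2\le1,\qquad \mathbf E\|\nabla f(X_t,\theta)-\nabla f(X_s,\theta)\|^2\le\omega(|t-s|).$$

The main examples are the *power laws* $\omega(u)=\min\{1,(u/n)^a\}$ with $0<a\le2$. Suppose that $\nabla f$ is bounded and Lipschitz in $x$, uniformly in $\theta$. After a constant rescaling of $\theta$, a controlled diffusion with bounded coefficients and time step $1/n$ has $a=1$. A controlled differential equation with bounded velocity has $a=2$.

A *$k$-level network* consists of coagents $0,1,\dots,k$, each of which may use all of $\theta$.

- Coagent $0$, which is optional, executes once before the episode and has no input.
- At each step, coagents $1,\dots,k$ are visited in order. All execute at $t=0$. Later executions are determined by a *schedule*, which is any function of $t$, of $X_0,\dots,X_t$, and of an independent random seed.
- The *local state* of coagent $i$ consists of $t$, the observations so far, and the current outputs of coagents $0,\dots,i-1$. When it executes, it samples an output from a policy $\pi_i$ that depends on its local state and on $\theta$. Otherwise it holds its output.
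- The action is a parameter-free function of $t$, the observations so far, and all current outputs.

Output sets are arbitrary, so one level may be an entire feedforward coagent network whose units execute together. We assume that each $\pi_i$ is a positive density, continuously differentiable in $\theta$, with respect to a reference distribution that may depend on the local state but not on $\theta$.

The *score* of an execution $e$ is $\psi_e:=\nabla\ln\pi_i$, evaluated at its local state and output. As usual, we assume that scores are square integrable and have conditional mean zero. They are therefore orthogonal, and $W:=\sum_e\psi_e$ satisfies

$$\mathbf E\|W\|^2=\mathbf E\sum_e\|\psi_e\|^2.\tag{1}$$

The CPGA update is $\widehat\Delta:=\sum_eG_e\psi_e$, where $G_e$ is the sum of the rewards from execution $e$ onward. It is unbiased for the gradient of the network's expected return (Kostas et al., 2020; 2023). Its *variance* is $\mathbf E\|\widehat\Delta-\mathbf E\widehat\Delta\|^2$.

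Variance can always be lowered by drowning the feedback law in noise, so we compare networks at equal accuracy. Let $\zeta_t:=A_t-f(X_t,\theta)$. A network is *$\sigma$-accurate* in an environment if, for every $\theta$,

$$\frac1H\sum_t\mathbf E[\zeta_t^2]\le\sigma^2.$$

This counts both exploration noise and staleness. Independent Gaussian action noise is $\sigma$-accurate with $\mathbf E\|W\|^2\le H/\sigma^2$. For a linear law in an exogenous environment, Gaussian parameter noise is $\sigma$-accurate with $\mathbf E\|W\|^2=d/\sigma^2$.

## 4 Residual Chains

In this section we construct the network that attains the optimal variance. The proofs of all properties and lemmas are in the supplementary material.

### 4.1 Choosing the Execution Rates

A coagent with period $\tau_j$ executes about $H/\tau_j$ times. If it corrects a coagent with period $\tau_{j-1}$, each correction has a squared gradient of about $\omega(\tau_{j-1})$. We give every level the same total cost $\Gamma$ by setting

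$$\tau_0:=n,\qquad \tau_j:=\frac{H\,\omega(\tau_{j-1})}{\Gamma}\quad(j=1,\dots,k).\tag{2}$$

The hierarchy is complete when its last level executes on every step, or when parameter noise can cheaply supply the remaining correction. Accordingly, for $D\ge T$ we define

$$\Gamma_k(D):=\min\{\Gamma\ge T:\ \tau_k\le1\ \text{ or }\ D\,\omega(\tau_k)\le\Gamma\}.$$

In Property 1, we record what we need about this number.

**Property 1.** *The minimum exists. At $\Gamma=\Gamma_k(D)$, the periods are nonincreasing, and*

$$\tau_k\ge1,\qquad D\,\omega(\tau_k)\ge\Gamma,$$

*with equality in at least one of the two. For a power law, with $m_k:=1+a+\dots+a^{k-1}$,*

$$\Gamma_k(D)=T\min\big\{n^{1/m_k},\ (D/T)^{1/m_{k+1}}\big\}.$$

### 4.2 The Chain Follows the Feedback Law

Fix $D$, let $\Gamma=\Gamma_k(D)$, and let $\nu^2:=\sigma^2/(4k)$. In the *residual chain*, coagent $j\ge1$ executes at each step $t>0$ with probability $1/\tau_j$, independently of everything else. Its output is a copy of the current observation together with a number $Y^j$.

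When coagent $1$ executes at step $t$, it draws $Y^1\sim\mathcal N(f(X_t,\theta),\nu^2)$. When coagent $j\ge2$ executes, it reads the held output $(X_s,Y^{j-1})$ of coagent $j-1$ and draws

$$Y^j\sim\mathcal N\big(Y^{j-1}+f(X_t,\theta)-f(X_s,\theta),\ \nu^2\big).$$

If $\tau_k=1$, the action is $A_t=Y^k$ and coagent $0$ is omitted. Otherwise coagent $0$ outputs $\tilde\theta\sim\mathcal N(\theta,\rho^2I)$, where $\rho^2:=\sigma^2d/(12D\,\omega(\tau_k))$. The action is then

$$A_t=Y^k+f(X_t,\tilde\theta)-f(X_s,\tilde\theta),$$

where $(X_s,Y^k)$ is the held output of coagent $k$.

In Lemma 1, we show that the corrections telescope, so that the action stays close to the feedback law.

**Lemma 1.** *With $D=d^2$, the residual chain is $\sigma$-accurate in every $\omega$-regular environment. If $f$ is linear and the environment is also exogenous, the same holds with $D=d$.*

### 4.3 The Variance of the Chain

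**Theorem 1 (Residual Chain Theorem).** *In every $\omega$-regular environment and for every $\theta$, the residual chain satisfies*

$$\mathbf E\|W\|^2\le\frac{24k^2\,\Gamma_k(D)}{\sigma^2},\qquad \mathbf E\|\widehat\Delta\|^2\le\frac{96k^2\,\Gamma_k(D)}{\sigma^2}.$$

*Proof.* An execution of coagent $j\ge2$ at step $t$ has score

$$\frac{\xi}{\nu}\big(\nabla f(X_t,\theta)-\nabla f(X_s,\theta)\big),$$

where $\xi$ is a fresh standard normal variable and $s$ is the latest execution time of coagent $j-1$. At $t=0$ this score is zero.

Conditioned on the clocks, the network is still a non-anticipating way of choosing actions. The conditional second moment of the score is therefore at most $\omega(t-s)/\nu^2$.

The age $t-s$ is dominated by a geometric variable whose second moment is at most $2\tau_{j-1}^2$. Since $\omega(u)\le\omega(\tau)(1+u^2/\tau^2)$ for all $u\ge 0$ and $\tau>0$,

$$\mathbf E\,\omega(t-s)\le3\,\omega(\tau_{j-1}).\tag{3}$$

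The clocks are independent, so coagent $j$ contributes at most $(H/\tau_j)\cdot3\omega(\tau_{j-1})/\nu^2=3\Gamma/\nu^2$ to (1).

Coagent $1$ contributes at most $(1+H/\tau_1)/\nu^2\le2\Gamma/\nu^2$. If coagent $0$ is present, then $D\omega(\tau_k)=\Gamma$ by Property 1, and it contributes $d/\rho^2=12\Gamma/\sigma^2$. The total is at most $(12k^2+12)\Gamma/\sigma^2$, which proves the first bound.

Let $W_t$ be the sum of the scores up to and including step $t$. Then $\widehat\Delta=\sum_tR_tW_t$, so $\|\widehat\Delta\|\le\max_t\|W_t\|$. Doob's $L^2$ inequality gives the second bound. ∎

## 5 Arbitrary Acyclic Networks

A general network has many options that the chain does not use. It can send long or quantized messages, forward old messages along exponentially many paths, and change its rates at random or in response to the observations. We now show that these options gain at most a factor polynomial in $k$.

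Throughout this section, $f$ is linear, $d\ge\max\{T,3k+4\}$, $K:=k+1$, and $\Gamma:=\Gamma_k(d)$. The periods $\tau_j$ are given by (2).

### 5.1 A Hard Environment

The environment introduces unpredictable features on $k+1$ time scales. For $j=0,\dots,k$, let $b_j$ be the largest power of two that is at most $\tau_j$. A *$j$-block* is a set $I=\{rb_j,\dots,(r+1)b_j-1\}$, with integer *index* $r$, that meets the episode. Blocks with different $j$ are regarded as distinct. For $j\ge1$, each $j$-block lies in a unique $(j-1)$-block, its *parent*.

Each $j$-block has a profile and a *window*:

$$g_I(t):=\max\{0,\,1-\operatorname{dist}(t,I)/b_j\},$$

$$I^+:=\{\min I-b_j+1,\dots,\max I\}\cap\{0,\dots,H-1\}.$$

The profile is zero at every step before the window and equals one on $I$. The window of a block is contained in the window of its parent. Two $j$-blocks whose indices differ by at least two have disjoint windows.

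Reserve one coordinate $z_*$ of $\mathbb R^d$. From the other coordinates, form $3K$ disjoint *pools* of size

$$M:=\lfloor(d-1)/(3K)\rfloor\ge d/(6K),$$

one for each pair $(j,\,r\bmod3)$. Each block $I$ independently draws a uniform coordinate $Z_I$ from its pool. Writing $\mathbf 1_z$ for the $z^{\text{th}}$ unit vector, the observations are

$$X_t:=\tfrac12\mathbf 1_{z_*}+\sum_{j=0}^kc_j\sum_{j\text{-blocks }I}g_I(t)\,\mathbf 1_{Z_I},\qquad c_j^2:=\frac{\omega(\tau_j)}{16K}.\tag{4}$$

The only reward is an independent fair sign, paid at the last step. (Section 7 adds a signal to it.)

In Property 2, we check that this environment belongs to our class.

**Property 2.** *The environment (4) is exogenous and $\omega$-regular, and $\|X_t\|^2\le3/8$.*

In Property 3, we show that baselines and other unbiased local modifications of the update cannot help. Call an update an *unbiased local rule* if it is a sum of one term per coagent, where each term satisfies two conditions. First, it depends only on that coagent's history of local states and outputs, and on the final reward. Second, it has the same mean as that coagent's CPGA update whenever the only reward is a final sign whose conditional mean is a function of that history.

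**Property 3.** *In the environment (4), $\widehat\Delta$ has variance $\mathbf E\|W\|^2$, and every unbiased local rule has variance at least $\mathbf E\|W\|^2$.*

### 5.2 What an Action Can Depend On

Fix any $k$-level network. The *predecessors* of an execution of coagent $i$ at step $s$ are the latest executions, at or before $s$, of coagents $0,\dots,i-1$. The set $\operatorname{anc}(t)$ of *ancestors* of step $t$ consists of the latest execution of each coagent at or before $t$, their predecessors, the predecessors of those, and so on.

Let $\mathcal G$ be the $\sigma$-field generated by all the $Z_I$ and the seed of the schedule. It determines the observations, the execution times, and the ancestor sets. Draw $\theta\sim\mathcal N(0,\kappa^2I)$ independently of $\mathcal G$, where $\kappa:=\sqrt8\,\sigma/c_k$. In Lemma 2 and the proof of Theorem 2, expectations include this draw. Define

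$$F(e,z):=\mathbf E[\psi_e(z)^2\mid\mathcal G],\qquad \lambda_j:=\frac{c_j^2}{16\sigma^2}=\frac{\omega(\tau_j)}{256K\sigma^2},$$

where $\psi_e(z)$ is coordinate $z$ of the score. Call step $t$ *accurate* if $\mathbf E[\zeta_t^2\mid\mathcal G]\le2\sigma^2$.

In Lemma 2, we show that the ancestors of an accurate step must pay for every feature that is fully present at that step.

**Lemma 2.** *If $t$ is accurate and lies in the $j$-block $I$, then*

$$\sum_{e\in\operatorname{anc}(t)}F(e,Z_I)\ge2\lambda_j.$$

In Lemma 3, we show that repeated executions erase the network's memory. This is where acyclicity limits what the network can remember.

**Lemma 3.** *Let $P$ be an interval of steps, and let $P_1,\dots,P_k$ be disjoint subintervals in increasing order. Suppose that every coagent that executes in $P$ executes in each $P_\ell$. If $t\in P$ and $t\ge\max P_k$, then every ancestor of $t$ occurs either before $P$, or at or after $\min P_1$.*

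### 5.3 The Rate Hierarchy Theorem

**Theorem 2.** *For every $k$-level network that is $\sigma$-accurate in the environment (4),*

$$\sup_\theta\ \mathbf E\big[\|W\|^2\,\big|\,\theta\big]\ \ge\ \frac{\Gamma_k(d)}{6144\,(k+1)^2\sigma^2}.$$

*Proof.* We show that the network either pays for features before they appear, or pays for them repeatedly afterward. Let

$$\mathcal E:=\mathbf E\|W\|^2=\mathbf E\sum_{e,z}F(e,z).$$

Since $\mathcal E$ is an average over $\theta$, it suffices to bound $\mathcal E$ from below. For each block $I$, let

$$B_I:=\sum_{e\text{ before }I^+}F(e,Z_I),\qquad C_I:=\sum_{e\text{ in }I^+}F(e,Z_I).$$

Blocks that share a pool have disjoint windows, so

$$\mathbf E\sum_IC_I\le\mathcal E.\tag{5}$$

*Paying in advance.* Call a $j$-block $I$ *anticipated* if $B_I>\lambda_j$. The coordinate $Z_I$ is independent of $\theta$ and of everything that happens before $I^+$. Therefore

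$$\mathbf EB_I\le\frac1M\,\mathbf E\sum_e\ \sum_{z\text{ in the pool of }I}F(e,z).$$

The $K$ blocks that contain a given step use different pools, and $\lambda_j\ge\lambda_k$. By Markov's inequality, the probability that one of them is anticipated is at most $\mathcal E/(M\lambda_k)$.

If $\mathcal E\ge M\lambda_k/4$, we are done, because Property 1 gives

$$\frac{M\lambda_k}4\ge\frac{d\,\omega(\tau_k)}{6144K^2\sigma^2}\ge\frac{\Gamma}{6144K^2\sigma^2}.$$

Assume from now on that $\mathcal E<M\lambda_k/4$. Call a step *good* if it is accurate and lies in no anticipated block. By $\sigma$-accuracy and Markov's inequality, the expected number of inaccurate steps is at most $H/2$. Hence

$$\mathbf E[\text{number of good steps}]\ge H/4.\tag{6}$$

*Finding a missing time scale.* For $j\ge1$, call a $j$-block *full* if every coagent that executes in its parent's window also executes in its own window. We claim that every good step lies in a full block.

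Let $I_0\supseteq\dots\supseteq I_k$ be the blocks that contain a good step $t$. Let $S_j\subseteq\{1,\dots,k\}$ be the set of coagents that execute in $I_j^+$, so that $S_0\supseteq\dots\supseteq S_k$. If none of $I_1,\dots,I_k$ is full, then all $k$ inclusions are strict, and $S_k$ is empty. Every ancestor of $t$ then occurs before $I_k^+$. Lemma 2 gives $B_{I_k}\ge2\lambda_k$, which contradicts the goodness of $t$.

For a $(j-1)$-block $I$, let $N_I$ be the number of its children that are full and contain a good step. The claim implies

$$\text{number of good steps}\le\sum_{j=1}^k\ \sum_{(j-1)\text{-blocks }I}b_jN_I.\tag{7}$$

*Paying repeatedly.* Fix a $(j-1)$-block $I$ with $N_I>0$. It contains a good step, so it is not anticipated. List the children counted by $N_I$ in time order as $Q_1,Q_2,\dots$. Let $p:=2k+1$, and choose good steps

$$t_0\in Q_1,\qquad t_1\in Q_{1+p},\qquad t_2\in Q_{1+2p},\qquad\dots$$

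There are at least $N_I/p$ of them.

For $r\ge1$, write $m=1+rp$. The $k$ windows

$$Q_{m-2k+1}^+,\ Q_{m-2k+3}^+,\ \dots,\ Q_{m-1}^+$$

are disjoint and lie in $I^+$. They end before $t_r$, and they begin after $Q_{m-2k-1}$, which contains $t_{r-1}$. Because these blocks are full, Lemma 3 applies with $P=I^+$. It shows that the ancestors of $t_r$ that occur in $I^+$ all occur in $(t_{r-1},t_r]$. The ancestors of $t_0$ occur no later than $t_0$. Thus no execution in $I^+$ is an ancestor of two chosen steps.

By Lemma 2, the ancestors of each chosen step contribute at least $2\lambda_{j-1}$ in coordinate $Z_I$. Those before $I^+$ contribute at most $B_I\le\lambda_{j-1}$. Summing over the chosen steps, and using $\omega(\tau_{j-1})=\Gamma\tau_j/H\ge\Gamma b_j/H$ and $p\le2K$, we obtain

$$C_I\ge\frac{N_I\lambda_{j-1}}p\ge\frac{\Gamma\,b_jN_I}{512K^2H\sigma^2}.$$

Together with (5), (6), and (7), this gives $\mathcal E\ge\Gamma/(2048K^2\sigma^2)$. ∎

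We can now state the main result. Consider the $k$-level networks that are $\sigma$-accurate for the linear law in every $\omega$-regular exogenous environment. Let $V_k$ be the infimum, over these networks, of the supremum of the variance of $\widehat\Delta$ over all such environments and all $\theta$.

**Theorem 3 (Rate Hierarchy Theorem).** *For every $\omega$, every $k\ge1$, and every $d\ge\max\{T,3k+4\}$,*

$$\frac{\Gamma_k(d)}{6144\,(k+1)^2\sigma^2}\ \le\ V_k\ \le\ \frac{96k^2\,\Gamma_k(d)}{\sigma^2}.$$

*In particular, for a power law and fixed $k$,*

$$V_k=\Theta\!\left(\frac{T}{\sigma^2}\min\Big\{n^{1/(1+a+\dots+a^{k-1})},\ (d/T)^{1/(1+a+\dots+a^{k})}\Big\}\right).$$

*The lower bound also holds for every unbiased local rule.*

*Proof.* The upper bound follows from Lemma 1 and Theorem 1. The lower bound follows from Theorem 2 and Properties 2 and 3. The formula follows from Property 1. ∎

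## 6 Applications to Past and Future Work

**How many levels are needed.** Take a power law with $n=H$ and $d=H^3$, so that $\Gamma_k=H^{1/m_k}$. Theorem 3 gives three regimes for the number of levels needed to make $\sigma^2V_k$ polylogarithmic in $H$.

| Observations | Exponent of $H$ | Levels needed |
|---|---|---|
| Rough, $a<1$ | $(1-a)/(1-a^k)$ | no $k=H^{o(1)}$ suffices |
| Diffusive, $a=1$ | $1/k$ | $\Theta(\log H/\log\log H)$ |
| Smooth, $1<a\le2$ | $(a-1)/(a^k-1)$ | $(1+o(1))\log_a\log H$ |

In every regime, the exponent strictly decreases with $k$. No fixed number of levels is optimal.

**Continuous time.** Kostas et al. (2020) approximate continuous time by shrinking the atomic step. Fix $T$ and let $n\to\infty$ in a controlled diffusion, with a possibly nonlinear feedback law. Theorem 1 bounds the variance by

$$96k^2T(d^2/T)^{1/(k+1)}/\sigma^2$$

at every step size. The chain therefore avoids the divergence found by Munos (2006) without a model or a critic, and at a cost that is an arbitrarily small power of the dimension.

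**Asynchrony and recurrence.** A single coagent that executes on every step and reads its own previous output can store all $k$ messages of the chain and sample the clocks itself. It then produces the same scores as the chain. By Theorem 3, one cycle is polynomially more powerful than any fixed number of execution rates. This also shows that the acyclicity assumption cannot be dropped.

**Separate parameters.** Each level of the chain may be given its own copy of $\theta$, as in the original coagent framework. The proof of Theorem 1 is unchanged, and the enlarged policy class contains the one with shared parameters.

**Scope.** The lower bound concerns unbiased local updates. It does not restrict biased critics or centralized estimators. It also excludes schedules that depend on sampled outputs, such as the learned terminations of the option-critic (Bacon et al., 2017). Finally, each network estimates the gradient of its own expected return. Two $\sigma$-accurate networks can have different returns if the environment is sensitive to small changes in the actions.

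## 7 Case Study: Episodes Needed to Learn

We now give a task on which the networks being compared have exactly the same objective, and on which the hierarchy appears in the learning time.

Take a power law with $n=H$, $d\ge\max\{H^3,3k+4\}$, and $\sigma\le1$. Use the observations (4), and replace the final reward by

$$G:=S+\frac1H\sum_tA_t,$$

where $S$ is an independent fair sign.

Call a network *centered* if $\mathbf E[\zeta_t\mid\mathcal G]=0$ for every $t$ and every fixed $\theta$, and this identity can be differentiated under the expectation. Residual chains are centered. Every centered network has expected return $\theta^\top\mu$, where $\mu:=\frac1H\sum_t\mathbf EX_t$. By (4) and Property 2, $1/4\le\|\mu\|^2\le3/8$.

We train with weight decay and deterministic step sizes, using one episode per update:

$$\theta_0=0,\qquad\theta_{r+1}=\theta_r+\alpha_r(\widehat\Delta_r-\theta_r).$$

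The objective is $\theta^\top\mu-\|\theta\|^2/2$, and the optimality gap is $\|\theta-\mu\|^2/2$.

**Corollary 1.** *Let $\varepsilon\le1/16$. To reach expected gap $\varepsilon$, every centered $\sigma$-accurate $k$-level network needs at least*

$$\frac{H^{1/m_k}}{24576\,(k+1)^2\sigma^2\varepsilon}$$

*episodes, whatever its step sizes. On the same task, for every $\ell\ge1$, the residual chain with $\ell$ levels needs at most $\lceil72\,\ell^2H^{1/m_\ell}/(\sigma^2\varepsilon)\rceil$ episodes.*

Taking $\ell=k$ shows that the lower bound is tight for fixed $k$. Taking $\ell=k+1$ gives a polynomial separation.

*Proof.* Since $m_{\ell+1}\le3m_\ell$ and $d\ge H^3$, Property 1 gives $\Gamma_\ell(d)=H^{1/m_\ell}$ for every $\ell$, and the last level of each chain has period one.

Fix $\theta$. Differentiating the centering identity gives

$$X_t=\mathbf E\Big[\zeta_t\sum_{e\in\operatorname{anc}(t)}\psi_e\,\Big|\,\mathcal G\Big]=\mathbf E[\zeta_tW\mid\mathcal G].$$

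The second equality holds because the remaining scores have mean zero given the outputs of the ancestors. As $\mathbf E[W\mid\mathcal G]=0$, it follows that $\mathbf E\widehat\Delta=\mu$.

By Cauchy–Schwarz, the first equality also gives the conclusion of Lemma 2 at this fixed $\theta$. The proof of Theorem 2 uses the Gaussian draw of $\theta$ only through Lemma 2. Hence, at every $\theta$,

$$\mathbf E\|W\|^2\ge v:=\frac{H^{1/m_k}}{6144(k+1)^2\sigma^2}.$$

Because of the independent sign $S$, the variance of $\widehat\Delta=GW$ is also at least $v$. Let $x_r:=\mathbf E\|\theta_r-\mu\|^2$. Then

$$x_{r+1}\ge(1-\alpha_r)^2x_r+\alpha_r^2v\ge(1/x_r+1/v)^{-1},$$

so $1/x_N\le4+N/v$. If $x_N\le2\varepsilon$, then $N\ge v/(4\varepsilon)$.

For the chain, let $V:=24\ell^2H^{1/m_\ell}/\sigma^2$. Given $\mathcal G$, the vector $W$ and the average $\bar\zeta:=\frac1H\sum_t\zeta_t$ are centered and jointly Gaussian, and $\bar\zeta$ has variance at most $1/4$. Theorem 1 and the Gaussian fourth-moment formula give $\mathbf E[\bar\zeta^2\|W\|^2]\le\frac34V$. Therefore

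$$\mathbf E\|GW\|^2\le\big(1+\tfrac34\|\theta\|^2+\tfrac32\big)V\le\big(4+2\|\theta-\mu\|^2\big)V.$$

While $x_r\le1$, this gives $x_{r+1}\le(1-\alpha_r)^2x_r+6V\alpha_r^2$. With $\alpha_r=1/(6V+r+1)$, induction yields $x_r\le6V/(6V+r)$. The expected gap after $N$ episodes is thus at most $3V/N$. ∎

## 8 Conclusion

We determined, up to factors polynomial in $k$, the smallest policy gradient variance of an acyclic coagent network with $k$ timed levels. Under power-law regularity, every additional level gives a polynomial improvement, even though the task and the feedback law stay the same. A chain with independent clocks attains the optimum, and its rates follow from a one-line recursion. The corresponding hierarchy for learned termination functions remains open.

## A Residual Chains: Supplementary Proofs

**Proof of Property 1.** Each $\tau_j$ is continuous in $\Gamma$. The set that defines $\Gamma_k(D)$ is therefore closed, and it contains $\Gamma=D$, so the minimum exists. Since $\tau_1=H/\Gamma\le n$ and $\omega$ is nondecreasing, induction gives $\tau_j\le\tau_{j-1}$.

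If $\Gamma_k(D)=T$, then all periods equal $n$, and both displayed inequalities hold. Otherwise both hold strictly for $T\le\Gamma<\Gamma_k(D)$, and we pass to the limit. One of them is an equality by the definition of $\Gamma_k(D)$.

For a power law, (2) reads $\tau_j/n=(T/\Gamma)(\tau_{j-1}/n)^a$, so $\tau_j/n=(T/\Gamma)^{m_j}$. Thus $\tau_k\le1$ exactly when $(\Gamma/T)^{m_k}\ge n$. Likewise, $D\omega(\tau_k)\le\Gamma$ exactly when $(\Gamma/T)^{1+am_k}\ge D/T$, and $1+am_k=m_{k+1}$. ∎

**Proof of Lemma 1.** By induction on $j$, if coagent $j$ holds $(X_s,Y^j)$, then $Y^j-f(X_s,\theta)$ is a sum of $j$ noise variables, one from each of coagents $1,\dots,j$. The clocks alone determine which variables appear. For $j=k$, this difference therefore has distribution $\mathcal N(0,\sigma^2/4)$ in every environment. This proves the lemma when $\tau_k=1$.

Otherwise write $\tilde\theta=\theta+\rho\xi$, and let $s$ be the latest execution time of coagent $k$. Then $\zeta_t=Y^k-f(X_s,\theta)+\Upsilon_t$, where

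$$\Upsilon_t=\rho\int_0^1\xi^\top\big(\nabla f(X_t,\theta+r\rho\xi)-\nabla f(X_s,\theta+r\rho\xi)\big)\,dr.$$

Conditioned on $\xi$ and the clocks, the network is a non-anticipating way of choosing actions. Cauchy–Schwarz, regularity, and the bound (3) for coagent $k$ give

$$\mathbf E\Upsilon_t^2\le3\rho^2d\,\omega(\tau_k)=\frac{\sigma^2d^2}{4D}.$$

If $f$ is linear and the environment is exogenous, then $\Upsilon_t=\rho\,\xi^\top(X_t-X_s)$ with $\xi$ independent of $X_t-X_s$. In that case

$$\mathbf E\Upsilon_t^2\le3\rho^2\omega(\tau_k)=\frac{\sigma^2d}{4D}.$$

With the stated choices of $D$, both bounds equal $\sigma^2/4$. Minkowski's inequality gives $\mathbf E\zeta_t^2\le\sigma^2$. ∎

## B Arbitrary Acyclic Networks: Supplementary Proofs

**Proof of Property 2.** The observations do not depend on the actions. Let $x^j_t:=\sum_Ig_I(t)\mathbf 1_{Z_I}$, where the sum is over the $j$-blocks. At step $t$, only the block containing $t$ and its two neighbors can have positive profiles. They use different pools, and the two neighboring profiles sum to at most one. Hence $\|x_t^j\|^2\le2$, and

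$$\|X_t\|^2\le\tfrac14+2\sum_jc_j^2\le\tfrac38.$$

Between consecutive steps, at most two profiles change. Each changes by $1/b_j$, and they use different pools. The vectors $x_t^j$ are also nonnegative. For $u=|t-s|$, these facts and $b_j>\tau_j/2$ give

$$\|x_t^j-x_s^j\|^2\le\min\{4,\,2u^2/b_j^2\}\le16\min\{1,\,u^2/\tau_j^2\}.$$

The two monotonicity conditions on $\omega$ imply $\omega(\tau)\min\{1,u^2/\tau^2\}\le\omega(u)$. Each of the $K$ scales therefore contributes at most $\omega(u)/K$ to $\|X_t-X_s\|^2$. ∎

**Proof of Property 3.** Let $S$ be the final reward. Then $\widehat\Delta=SW$, and $S$ is an independent fair sign, so the variance is $\mathbf E\|W\|^2$.

For an unbiased local rule, write the term of coagent $i$ as $L_i+SL_i'$, where $L_i$ and $L_i'$ are functions of its history. Let $W^i$ be the sum of its scores. Unbiasedness means that

$$\mathbf E[L_i+hL_i']=\mathbf E[hW^i]$$

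for every $[-1,1]$-valued function $h$ of that history. Taking $h=0$ gives $\mathbf EL_i=0$. The identity for all $h$ then gives $L_i'=W^i$ almost surely. The total update is $\sum_iL_i+SW$. In the environment (4), these two terms are uncorrelated, so the variance is at least $\mathbf E\|W\|^2$. ∎

**Proof of Lemma 2.** Condition on $\mathcal G$ throughout. Let $z:=Z_I$ and $\Phi:=\sum_{e\in\operatorname{anc}(t)}F(e,z)$. We may assume that $\Phi$ is finite.

Let $y$ be the tuple of outputs of the ancestors of $t$. The observations and the schedule do not depend on the outputs, and $\operatorname{anc}(t)$ contains the predecessors of each of its members. The density of $y$ given $\theta$ is therefore the product of the corresponding policies. If $q(y,\theta)$ is the joint density of $y$ and $\theta$, then

$$\Sigma:=\frac{\partial\ln q}{\partial\theta_z}=\sum_{e\in\operatorname{anc}(t)}\psi_e(z)-\frac{\theta_z}{\kappa^2}.$$

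Orthogonality of the scores and Minkowski's inequality give $(\mathbf E\Sigma^2)^{1/2}\le\sqrt\Phi+1/\kappa$.

The action $A_t$ is a function of $y$, and coordinate $z$ of $X_t$ equals $c_j$. Hence

$$\frac{\partial(\zeta_tq)}{\partial\theta_z}=(\zeta_t\Sigma-c_j)\,q.$$

Both $\zeta_tq$ and this derivative are integrable. If an integrable, continuously differentiable function on $\mathbb R$ has an integrable derivative, then that derivative integrates to zero. Fubini's theorem therefore gives $c_j=\mathbf E[\zeta_t\Sigma]$. By Cauchy–Schwarz,

$$c_j\le\sqrt2\,\sigma\big(\sqrt\Phi+1/\kappa\big)=\sqrt{2\Phi}\,\sigma+c_k/2.$$

Since $c_k\le c_j$, we conclude that $\Phi\ge c_j^2/(8\sigma^2)=2\lambda_j$. ∎

**Proof of Lemma 3.** The execution of coagent $0$ occurs before $P$. Every other ancestor is reached by a sequence of steps $t=s_0\ge s_1\ge\dots\ge s_r$, where $s_\ell$ is the latest execution time of a coagent $i_\ell$ at or before $s_{\ell-1}$, and $k\ge i_1>\dots>i_r\ge1$. In particular, $r\le k$.

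We show by induction on $\ell\ge1$ that either $s_\ell<\min P$ or $s_\ell\ge\min P_{k-\ell+1}$. If $s_{\ell-1}<\min P$, then $s_\ell<\min P$. Otherwise $s_{\ell-1}\in P$ and $s_{\ell-1}\ge\max P_{k-\ell+1}$. This holds by assumption when $\ell=1$, and by the inductive hypothesis when $\ell>1$.

If coagent $i_\ell$ does not execute in $P$, then $s_\ell<\min P$. If it does, then it executes in $P_{k-\ell+1}$, so $s_\ell\ge\min P_{k-\ell+1}$. This completes the induction, and the lemma follows because $\min P_{k-r+1}\ge\min P_1$. ∎
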